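\documentclass[12pt,a4paper]{amsproc}

\usepackage[margin=20mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{mathrsfs}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\numberwithin{equation}{section}
\DeclareMathOperator{\tr}{tr}

\def\R{\mathbb{R}}
\def\1{\mathbf{1}}
\def\hve{\hat{\varepsilon}}
\def\opn{o_p(n^{-1/2})}
\def\Ot{\widetilde O_p}
\def\FF{\mathscr{F}}
\def\GG{\mathscr{G}}
\def\PP{\mathscr{P}}
\def\CC{\mathcal{C}}
\def\HH{\mathcal{H}}
\def\LL{\mathbb{L}}
\def\rhat{\hat{r}}
\def\shat{\hat{\sigma}}
\def\hedf{\hat{\mathbb{F}}_c}
\def\Fhat{\hat{F}}

\allowdisplaybreaks

\begin{document}

\title[Responses sequentially missing at random]{The smoothness
threshold for efficient estimation of the error distribution function
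with responses sequentially missing at random}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We estimate the error distribution function of a heteroskedastic
nonparametric regression when the unknown probability of observing a
response may depend on the responses observed earlier. The $m$
covariates are quasi-uniform, the regression and scale functions have
known H\"older smoothness $s$, the errors have a smooth distribution
with four moments, and the scale function and the probabilities are
bounded away from zero. Uniformly efficient estimation is possible if
$s>m/\sqrt8$. If $s<m/\sqrt8$, the minimax rate is $n^{-\rho+o(1)}$
with $\rho=2s(m+2s)/\{m(m+4s)\}<1/2$. If responses affect the
probabilities only after a delay of $n^\tau$ units, $0\le\tau<1$, the
threshold is $m/\max\{\sqrt8,4\tau\}$. If the probabilities are
recorded, or do not depend on earlier responses, $s>m/4$ suffices.
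\end{abstract}

\maketitle

\noindent {\em keywords:}
adaptively collected data, efficient estimator, empirical distribution
function, heteroskedasticity, minimax rate, transfer principle
\bigskip

\section{Introduction}
\label{Intro}

In many studies the decision to measure a costly response is made while
the data are coming in. A laboratory may assay more of the specimens
that resemble those which recently gave surprising values. A survey may
redirect its follow-up effort after each round of answers (Groves and
Heeringa, 2006). The rule behind these decisions is often not recorded.
As long as it uses only observed values, the responses are {\em missing
at random} (MAR) in the sense of Rubin (1976), and the rule factors out
of the likelihood. We ask when such a rule is harmless for estimating
the error distribution of a regression.

Units $j=1,\ldots,n$ arrive in a known order and satisfy
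\begin{equation}\label{model}
Y_j=r(X_j)+\sigma(X_j)e_j .
\end{equation}
The pairs $(X_j,e_j)$ are i.i.d., and $e_j$ is independent of $X_j$ and
has distribution function $F$. We observe $(X_j,\delta_j,\delta_jY_j)$,
where
\begin{equation}\label{mech}
\delta_j=\1\big[V_j\le\pi_j(X_j)\big]
\end{equation}
and the $V_j$ are independent uniform variables on $[0,1]$, independent
of all covariates and errors. The {\em mechanism} $(\pi_j)$ has {\em
delay} $D\ge1$ if $\pi_j(x)$ is a measurable function of
\[
x,\qquad (X_i,\delta_i)_{i<j},\qquad (\delta_iY_i)_{i\le j-D}.
\]
Every such mechanism is MAR. The case $D=1$ allows arbitrary dependence
on the observed past. The case $D=n$ allows no feedback from the
responses, and contains the usual i.i.d.\ MAR model $\pi_j=\pi$.

Write $s=d+\varphi$ with an integer $d\ge0$ and $0<\varphi\le1$. The
H\"older norm $\|\cdot\|_s$ on $[0,1]^m$ is the sum of the supremum
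norms of the partial derivatives of order at most $d$ and the
$\varphi$--H\"older constants of those of order $d$. Fix a constant
$\Lambda$. For the lower bounds it must exceed a certain absolute
constant.

\begin{assumption}\label{AG}
The covariates have a density $g$ on $[0,1]^m$ with
$1/\Lambda\le g\le\Lambda$, and $1/\Lambda\le\pi_j\le1$ for all $j$.
\end{assumption}

\begin{assumption}\label{AR}
We have $\|r\|_s\le\Lambda$, $\|\sigma\|_s\le\Lambda$ and
$\sigma\ge1/\Lambda$.
\end{assumption}

\begin{assumption}\label{AF}
The errors have mean zero, variance one and fourth moment at most
$\Lambda$. The function $F$ is three times continuously differentiable,
with $(1+|t|)^k|F^{(k)}(t)|\le\Lambda$ for $t\in\R$ and $k=1,2,3$.
\end{assumption}

Let $\PP_n(s,D)$ be the set of models with delay $D$ that satisfy these
assumptions. The symbols $O_p$ and $o_p$ are always uniform over the
class under consideration. Estimators may depend on $s$, $\Lambda$ and
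$D$. Put $f=F'$, $N=\sum_{j=1}^n\delta_j$ and
\[
\phi_t(z)=\1[z\le t]-F(t)+f(t)\Big\{z+\frac t2(z^2-1)\Big\},
\qquad
\LL(t)=\frac1N\sum_{j=1}^n\delta_j\phi_t(e_j).
\]
We call an estimator $\Fhat$ {\em efficient} if
\begin{equation}\label{eff}
\sup_{t\in\R}\big|\Fhat(t)-F(t)-\LL(t)\big|=\opn .
\end{equation}
In the i.i.d.\ MAR model this expansion gives efficiency in the sense
of H\'ajek and Le Cam (Chown, 2016, Corollary 3). Under \eqref{mech}
the errors of the complete cases, listed in order of arrival, form an
initial segment of an i.i.d.\ sequence. Hence \eqref{eff} gives the
same Gaussian limit for $N^{1/2}(\Fhat-F)$ under every mechanism for
which $N/n$ converges in probability to a constant.

Expansions of residual-based empirical distribution functions for fully
observed data are due to Akritas and Van Keilegom (2001), M\"uller,
Schick and Wefelmeyer (2009) and Neumeyer and Van Keilegom (2010).
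Chown and M\"uller (2013) treat the i.i.d.\ MAR model with constant
$\sigma$. Chown (2016) proves \eqref{eff} in that model with unknown
$\sigma$, for $s>3m/2$. He requires less smoothness of $F$ than we do,
and more moments. The last two papers rest on the {\em transfer
principle} of Koul, M\"uller and Schick (2012); see also M\"uller and
Schick (2017). This principle uses the fact that the complete cases are
an i.i.d.\ sample given the indicators, which is false under
\eqref{mech}. For the simpler problem of estimating a constant error
variance from i.i.d.\ data, the root-$n$ rate is attainable exactly
when $s\ge m/4$; see Robins, Li, Tchetgen and van der Vaart (2008),
Shen, Gao, Witten and Han (2020) and Aronow and Lopatto (2026).

Feedback is known to cause difficulties in linear models with many
regressors. Khamaru et al.\ (2025) and Lin et al.\ (2023) study the
cost of adaptive designs for estimating a coefficient, and Mikusheva
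and S{\o}lvsten (2023) derive biases of least squares estimators. The
feedback in \eqref{mech} is much more limited than in an arbitrary
adaptive design, since the covariates are i.i.d.\ and every response
has a fixed minimal chance of being observed.

We show that it nevertheless changes the problem. Put
\begin{equation}\label{rho}
a=\frac sm,\qquad \rho=\frac{2a(1+2a)}{1+4a},
\end{equation}
and note that $\rho>1/2$ exactly when $8a^2>1$. On $\PP_n(s,1)$ an
efficient estimator exists if $s>m/\sqrt8$ (Theorem \ref{upper}). If
$s<m/\sqrt8$, the best rate is $n^{-\rho+o(1)}$, even when all $\pi_j$
lie within $1/\log n$ of $1/2$ (Theorems \ref{upper} and \ref{lower}).
Corollary \ref{threshold} gives the threshold for every delay
$n^\tau$, $0\le\tau<1$. For example, let $r$ and $\sigma$ be Lipschitz
functions of three covariates. Then $F$ can be estimated efficiently in
the i.i.d.\ MAR model, but only at the rate $n^{-10/21+o(1)}$ under
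feedback.

We now construct the estimator. Below, $c$ and $C$ are positive
constants that do not depend on $n$ or on the model in the class. We
write $x_n\lesssim y_n$ for $x_n\le C(\log n)^Cy_n$, and $\Ot(y_n)$ for
$O_p((\log n)^Cy_n)$. The symbols $\|\cdot\|$ and
$\langle\cdot,\cdot\rangle$ refer to $L_2([0,1]^m)$ with Lebesgue
measure, except in Section \ref{Efficiency}. Statistics may be defined
arbitrarily where their formulas do not apply. Set
\[
n_0=\lfloor n/\log n\rfloor,\qquad \Delta=n^{-a/(1+2a)}(\log n)^3 .
\]
The proofs of the two lemmas and two propositions of this section are
in Section \ref{Appendix}. All four hold under Assumptions
\ref{AG}--\ref{AF}, for any delay.

\begin{lemma}\label{pilot}
There are estimators $\rhat$ and $\shat$, based on the first $n_0$
units, that satisfy the bounds of Assumption \ref{AR} and
$\sup_x|\rhat(x)-r(x)|+\sup_x|\shat(x)-\sigma(x)|=o_p(\Delta)$.
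\end{lemma}

For $j>n_0$ let
\[
\hve_j=\frac{Y_j-\rhat(X_j)}{\shat(X_j)},\qquad
U_j=u(\hve_j),\qquad u(z)=\Big(z,\frac{z^2-1}2\Big)^T .
\]
Given the first $n_0$ units and $X_j=x$, the vector $U_j$ has mean
$\mu(x)$, where
\[
\mu=\Big(\frac{r-\rhat}{\shat},\
\frac{(r-\rhat)^2+\sigma^2-\shat^2}{2\shat^2}\Big)^T .
\]
Both coordinates of $\mu$ have H\"older norm at most $C$, and
$\sup_x|\mu(x)|\le\Delta$ with probability tending to one. In the
analysis of the estimator we condition on the first $n_0$ units and
assume this bound. We write $\xi_j=U_j-\mu(X_j)$.

Divide the remaining units into consecutive blocks $I_1,\ldots,I_{B+2}$
of length $w$, where $n^c\le w\le n/\log n$, dropping fewer than $w$
units. Let $I=I_1\cup\cdots\cup I_B$ and $N_I=\sum_{j\in I}\delta_j$.
The second order bias of the residual-based empirical distribution
function is governed by the matrix
\[
Q=\frac1{N_I}\sum_{j\in I}\delta_j\,\mu(X_j)\mu(X_j)^T .
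\]
To estimate $Q$ we need nearly unbiased estimators of $\mu$. Local
least squares is unsuitable, because the weight it gives to $U_j$
depends on later indicators, and these may depend on $e_j$. We use
weights that are fixed before $U_j$ is seen.

Partition $[0,1]^m$ into $J\asymp w/(\log n)^2$ congruent cubes, the
{\em fine cells}. Let $\psi$ be the vector of the $p$ monomials of
degree at most $d$ on $[0,1]^m$, so that $1\le|\psi|^2\le p$. For a
cube $\CC$, let $\psi_\CC$ be $\psi$ rescaled to $\CC$ and set to zero
outside $\CC$. For each block $I_b$ and each fine cell $\CC$, start
with the $p\times p$ identity matrix $A$. Whenever a complete case
$j\in I_b$ with $X_j\in\CC$ arrives, set
\begin{equation}\label{kacz}
\gamma_j=\frac{A\psi_\CC(X_j)}{|\psi_\CC(X_j)|^2}
\qquad\text{and replace $A$ by}\quad A-\gamma_j\psi_\CC(X_j)^T .
\end{equation}
This is the recursion of Deshpande, Mackey, Syrgkanis and Taddy (2018)
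without regularization. Define
\[
\tilde\mu_b(x)=\sum_{j\in I_b:\ \delta_j=1,\ X_j\in\CC}
\big\{\psi_\CC(x)^T\gamma_j\big\}U_j,\qquad x\in\CC .
\]
For $s\le1$ this is just the first observed $U_j$ of the block in the
cell of $x$. Next take a second partition into $K\le J$ congruent
cubes, the {\em coarse cells}. Let $\Pi$ be the orthogonal projection
onto the functions that are polynomials of degree at most $d$ on each
coarse cell, and put $\hat\mu_b=\Pi\tilde\mu_b$.

\begin{lemma}\label{smoother}
In each coordinate,
\[
\hat\mu_b-\mu=\zeta+\beta_b+M_b,\qquad \zeta=\Pi\mu-\mu,\qquad
M_b=\sum_{j\in I_b}\delta_j\xi_jW_j .
\]
The functions $\beta_b$ and $W_j$ lie in the range of $\Pi$. The
function $\beta_b$ is determined by $(X_i,\delta_i)$, $i\in I_b$, and
$W_j$ by those of these pairs with $i\le j$. Moreover,
\[
\sup_x|\zeta(x)|\lesssim K^{-a},\qquad
E\|\beta_b\|^2\lesssim w^{-2a},\qquad
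E\|M_b\|^2\lesssim K/w,
\]
and, for every realization and every $q\in L_2$,
\begin{equation}\label{bessel}
\sum_{j\in I_b}\delta_j\langle W_j,q\rangle^2\lesssim\|q\|^2/w .
\end{equation}
\end{lemma}

We pair each block with the two blocks that {\em follow} it:
\[
\hat Q=\frac1{N_I}\sum_{b=1}^B\sum_{j\in I_b}\delta_j
\Big\{U_j\hat\mu_{b+1}(X_j)^T+\hat\mu_{b+2}(X_j)U_j^T
-\hat\mu_{b+2}(X_j)\hat\mu_{b+1}(X_j)^T\Big\}.
\]
The use of two separate fits is the double cross-fitting of Newey and
Robins (2018). The use of later observations is in the spirit of the
forward deviations of Arellano and Bover (1995).

If the probabilities $\pi_j(X_j)$ are recorded, we can also {\em thin}
the sample. With further independent uniform variables $V_j'$, put
$\delta_j'=\delta_j\1[V_j'\le1/\{\Lambda\pi_j(X_j)\}]$, and use
$\delta_j'$ in place of $\delta_j$ in the construction of the
$\hat\mu_b$, and nowhere else. Lemma \ref{smoother} then holds with
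$\delta_j'$ in place of $\delta_j$.

\begin{proposition}\label{propQ}
We have
\begin{equation}\label{Qrate}
|\hat Q-Q|=\Ot\Big(K^{-2a}
+n^{-1/2}\big\{\Delta+K^{-a}+(K/w)^{1/2}\big\}
+w^{-a}(K/w)^{1/2}\Big).
\end{equation}
The last term can be omitted if $D\ge3w$, or if the sample is thinned.
\end{proposition}

The last term is the cost of feedback. The noise averaged over a coarse
cell has size $(K/w)^{1/2}$. By choosing among nearby covariate values,
the mechanism can shift later responses by about $w^{-a}$, and it can
align this shift with the noise it has seen. Section \ref{Efficiency}
shows that no estimator avoids this effect.

It remains to remove the bias. For $v=(v_1,v_2)^T$ put
\[
T(t,v)=\frac{t-v_1}{(1+2v_2-v_1^2)^{1/2}} .
\]
Let $\bar U=N_I^{-1}\sum_{j\in I}\delta_jU_j$, and let
\[
\hedf(t)=\frac1{N_I}\sum_{j\in I}\delta_j\1\big[T(\hve_j,\bar U)\le t\big]
\]
be the empirical distribution function of the complete case residuals,
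standardized by their sample mean and variance. Let $\ell_1,\ell_2$ be
the eigenvalues and $v^{(1)},v^{(2)}$ orthonormal eigenvectors of
$\hat\Sigma=(\hat Q+\hat Q^T)/2-\bar U\bar U^T$. With
$\lambda=\Delta+n^{-1/6}$, our estimator is
\begin{equation}\label{Fhat}
\Fhat(t)=\hedf(t)-\sum_{k=1}^2\ell_k\,
\frac{\hedf\big(T(t,\lambda v^{(k)})\big)
+\hedf\big(T(t,-\lambda v^{(k)})\big)-2\hedf(t)}{2\lambda^2}.
\end{equation}

\begin{proposition}\label{propF}
We have
\[
\sup_{t\in\R}\big|\Fhat(t)-F(t)-\LL(t)\big|
=O_p\big(|\hat Q-Q|+\lambda\Delta^2\big)+\opn .
\]
\end{proposition}

These results give the main theorem of this section.

\begin{theorem}[{\sc expansion under feedback}]\label{upper}
Let $s>0$ and let Assumptions \ref{AG}--\ref{AF} hold.
\begin{enumerate}
\item[(i)] Take $w=\lfloor n/\log n\rfloor$ and
$K\asymp n^{(1+2a)/(1+4a)}$. Then, uniformly over $\PP_n(s,1)$,
\[
\sup_{t\in\R}\big|\Fhat(t)-F(t)-\LL(t)\big|=\Ot(n^{-\rho})+\opn .
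\]
In particular, $\Fhat$ is efficient if $s>m/\sqrt8$.
\item[(ii)] Let $0<\tau\le1$ and $s>m/(4\tau)$. Take
$w=\lfloor n^\tau/\log n\rfloor$ and $K\asymp n^\kappa$ with
$1/(4a)<\kappa<\tau$. Then $\Fhat$ is efficient on
$\PP_n(s,\lceil n^\tau\rceil)$.
\item[(iii)] Let $s>m/4$ and let the probabilities $\pi_j(X_j)$ be
recorded. Take $w$ and $K$ as in {\rm(ii)} with $\tau=1$, and thin the
sample. Then $\Fhat$ is efficient on $\PP_n(s,1)$.
\end{enumerate}
\end{theorem}

\begin{proof}
In all cases $\Delta$, $K^{-a}$ and $K/w$ are $O(n^{-c})$, so the
middle term of \eqref{Qrate} contributes $\opn$. In case (i) the first
and last terms are both $\lesssim n^{-\rho}$. In cases (ii) and (iii)
the last term is absent, and $K^{-2a}\asymp n^{-2a\kappa}$ with
$2a\kappa>1/2$.

If $a>1/4$, then $\Delta=o(n^{-1/6})$ and $\lambda\Delta^2=o(n^{-1/2})$.
If $a\le1/4$, which can occur only in case (i), then
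$\lambda\Delta^2\le2\Delta^3\lesssim n^{-\rho}$, because
$3(1+4a)\ge2(1+2a)^2$. Proposition \ref{propF} completes the proof.
\end{proof}

\section{Efficiency}
\label{Efficiency}

In this section we show that the thresholds in Theorem \ref{upper} are
jointly sharp for every delay $n^\tau$ with $\tau<1$. Put
\[
\rho_\tau=\frac{2a\,(1+\max\{2a,\tau\})}{1+4a},
\]
so that $\rho_\tau=\rho$ for $\tau\le2a$.

We draw $r$ from a Gaussian prior with constant variance $v$, and let
the mechanism disguise $r$ as independent noise. Earlier responses move
the posterior law of $r(X_j)$ away from $N(0,v)$. The mechanism moves
it back by rejection sampling on a small, rapidly oscillating component
of $r$. Once used, such a component is no longer fresh near $X_j$. We
therefore keep a bounded number of them, with increasing amplitudes.
The partition of unity and the counting of small clusters below are
devices that also appear in Aronow and Lopatto (2026).

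Let $P_v$ be the law of $(X,\delta,\delta Y)$ when $X$, $\delta$ and
$Y$ are independent and have the uniform, Bernoulli$(1/2)$ and
$N(0,1+v)$ distributions. The notation introduced in the next statement
and its proof is local to this section, and constants may depend on
$\epsilon$ and $\tau$.

\begin{proposition}\label{hide}
Let $0<a<1/2$, $0\le\tau<\min\{1,4a\}$, $D=\lceil n^\tau\rceil$ and
$0<\epsilon<1$. Let the covariates be uniform, and let
$Y_j=r(X_j)+\xi_j$ with standard normal $\xi_j$. There are numbers
$v=v_n\to0$ with $v\ge n^{-\rho_\tau-\epsilon}$, and priors on pairs
consisting of a function $r$ and a mechanism with delay $D$, such that
\begin{enumerate}
\item[(a)] $\|r\|_s\to0$ in probability, and $|\pi_j-1/2|\le1/\log n$
for all $j$;
\item[(b)] the total variation distance between the marginal law of
the data and $P_v^n$ tends to zero.
\end{enumerate}
\end{proposition}

\begin{proof}
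{\em Step 1: the prior for $r$.} Put $\bar a=\max\{a,\tau/2\}$ and
\[
K=n^{(1+2\bar a)/(1+4a)},\qquad J=n^{1+\epsilon},\qquad
L=\lceil3/\epsilon\rceil+1,
\]
\[
h^2=n^{-\epsilon}K^{-2a}=n^{-\rho_\tau-\epsilon},\qquad
\eta_l=n^{-\bar a-\epsilon}(\log n)^{4l},\quad l=0,\ldots,L.
\]
Since $\bar a<2a$, the ratio $n/K$ is a positive power of $n$. Also
\begin{equation}\label{balance}
h^2(n/K)^{1/2}=\eta_0,\qquad \eta_L^2=o(\eta_0),\qquad D\eta_L^2\to0 .
\end{equation}
Take a smooth function $\chi$, supported in $[-1,1]^m$, with
$\sum_{z\in\mathbb Z^m}\chi^2(x-z)=1$ for all $x$. With independent
standard normal variables $\theta_{l,z}$, let $r=r_0+r_1+\cdots+r_L$,
where
\[
r_0(x)=h\sum_z\theta_{0,z}\,\chi(K^{1/m}x-z),\qquad
r_l(x)=\eta_l\sum_z\theta_{l,z}\,\chi(J^{1/m}x-z),\quad l\ge1 .
\]
Each $r(x)$ has variance $v=h^2+\eta_1^2+\cdots+\eta_L^2$. Only $O(J)$
coefficients matter on $[0,1]^m$, and with probability tending to one
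they are all bounded by $\log n$. Then
$\|r\|_s\le C(hK^a+\eta_LJ^a)\log n\to0$.

\medskip
{\em Step 2: levels.} Call two points {\em neighbors} if their distance
in the maximum norm is at most $2J^{-1/m}$. For $l\ge1$, the values of
$r_l$ at points that are not neighbors are independent. With
$\max\emptyset=0$, define recursively
\[
l_j(x)=\min\Big\{L,\ 1+\max\{l_i:\ i<j,\ X_i\text{ is a neighbor of }x\}\Big\},
\qquad l_j=l_j(X_j),
\]
and put $Z_j=r_{l_j}(X_j)/\eta_{l_j}$.

Let $\Omega_j$ be the event that $X_1,\ldots,X_{j-1}$ have the
following two properties. First, no $L$ of them form a connected graph
when points at distance at most $4J^{-1/m}$ are joined. Second, every
cube of side $4K^{-1/m}$ contains at most $Cn/K$ of them. The events
$\Omega_j$ decrease in $j$. A union bound over spanning trees shows
that the first property fails with probability at most
$Cn^LJ^{-(L-1)}\le Cn^{-2}$. For large $C$, Bernstein's inequality on a
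grid of cubes gives the same bound for the second. Hence
$P(\Omega_j^c)\le Cn^{-2}$.

A point of level $l$ is the end of a chain of $l$ sample points in
which consecutive points are neighbors. So, on $\Omega_j$, all earlier
levels are less than $L$. It follows that, on $\Omega_j$, every $x$ has
fewer than $L$ earlier neighbors, and all of them have level less than
$l_j(x)$.

\medskip
{\em Step 3: the posterior.} Consider the $\sigma$-fields
\begin{align*}
\GG_j&=\sigma\big\{(X_i,Z_i,\delta_i,\delta_iY_i)_{i<j}\big\},\\
\GG_j'&=\sigma\big\{(X_i,Z_i,\delta_i)_{i<j},\ (\delta_iY_i)_{i\le j-D}\big\}.
\end{align*}
They satisfy $\GG_{j-D+1}\subset\GG_j'\subset\GG_j$, where $\GG_j$ is
trivial for $j\le1$. The probability $\pi_j(X_j)$ will be defined in
Step 4 as a function of $\GG_j'$, $X_j$ and $Z_j$. The present step
holds for any such choice.

Regard $r_l(x)$, $Z_i$ and $Y_i$ as linear functionals of the standard
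normal vector $(\theta,\xi)$. Write $\langle\cdot,\cdot\rangle$ and
$\|\cdot\|$ for the Euclidean inner product and norm of their
coefficient vectors. Each of the two filtrations is generated by
revealing variables one at a time. A variable $X_i$ or $\delta_i$ is
conditionally independent of $(\theta,\xi)$ given those revealed before
it. A variable $Z_i$ or $\delta_iY_i$ is a linear functional whose
coefficients are determined by those revealed before it. By induction,
the conditional law of $(\theta,\xi)$ is Gaussian, and is given by the
usual formulas with the functionals treated as fixed.

Let $\Pi_j$ and $\Pi_j'$ be the orthogonal projections onto the spans
of the functionals revealed in $\GG_j$ and $\GG_j'$. Both are
determined by $(X_i,\delta_i)_{i<j}$. Two functionals $S$ and $S'$ have
conditional covariance
$\langle S,S'\rangle-\langle\Pi_jS,\Pi_jS'\rangle$ given $\GG_j$, and
similarly given $\GG_j'$. Also $\|\Pi_j'S\|\le\|\Pi_jS\|$.

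Fix $x$, and write $l=l_j(x)$, $R=r(x)$ and $Z=r_l(x)/\eta_l$. We claim
that, on $\Omega_j$,
\begin{equation}\label{proj}
\|\Pi_jR\|\le C\eta_{l-1},\qquad \|\Pi_jZ\|\le C\eta_l .
\end{equation}
Let $k=0$ or $k\ge l$. By Step 2, $r_k(x)$ is orthogonal to every
$Z_i$, $i<j$. An element of the range of $\Pi_j$ has the form
$S=\sum_{i<j}(y_iY_i+z_iZ_i)$. Its $\xi$-coordinates show that
$\|S\|^2\ge\sum y_i^2$. Since
$\langle r_k(x),S\rangle=\sum y_i\langle r_k(x),r_k(X_i)\rangle$, we
obtain
\[
\|\Pi_jr_k(x)\|^2\le\sum_{i<j}\langle r_k(x),r_k(X_i)\rangle^2
\le\begin{cases}Ch^4n/K=C\eta_0^2,&k=0,\\ L\eta_k^4,&k\ge l.\end{cases}
\]
For $1\le k<l$ we simply use $\|\Pi_jr_k(x)\|\le\eta_k\le\eta_{l-1}$.
Together with \eqref{balance}, this proves \eqref{proj}.

Let $\bar R=E[R\,|\,\GG_j']$. Computing $E\exp(tR)=\exp(t^2v/2)$ by
conditioning on $\GG_j'$ gives
\[
E\exp\big(t\bar R-t^2\|\Pi_j'R\|^2/2\big)=1,\qquad t\in\R .
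\]
Markov's inequality and \eqref{proj}, applied for each of the $L$
possible values of $l$, yield
\begin{equation}\label{mean}
P\big(\Omega_j\cap\{|\bar R|>\eta_{l-1}\log n\}\big)
\le2L\exp\{-c(\log n)^2\}.
\end{equation}
The bound is uniform in $x$, and $X_j$ is independent of $\GG_j$ and
$(\theta,\xi)$. So it also holds at $x=X_j$.

\medskip
{\em Step 4: the mechanism.} Off $\Omega_j$ put $\pi_j=1/2$. On
$\Omega_j$, condition on $\GG_j'$ and $X_j=x$, and let $Z^*$ be $Z$
standardized by its conditional mean and variance. Then
\[
R=\bar R+\kappa Z^*+R^\circ,
\]
where $R^\circ$ is centered normal and independent of $Z^*$. By
\eqref{proj},
\[
\kappa=\frac{\eta_l-\langle\Pi_j'R,\Pi_j'Z\rangle}
{(1-\|\Pi_j'Z\|^2)^{1/2}}=\eta_l\{1+o(1)\}.
\]
Put $\alpha=-\bar R/\kappa$ and $\beta=\|\Pi_j'R\|^2/\kappa^2$. The
conditional variance of $R$ is $v-\kappa^2\beta$. Hence, if the law of
$Z^*$ is changed to $N(\alpha,1+\beta)$, the law of $R$ becomes exactly
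$N(0,v)$. Let $\omega$ be the density of $N(\alpha,1+\beta)$ with
respect to $N(0,1)$, and define
\[
\pi_j(x)=\text{the point of }
\Big[\frac12-\frac1{\log n},\ \frac12+\frac1{\log n}\Big]
\text{ nearest to }\ \frac{\omega(Z^*)}2 .
\]
For fixed $\theta$, the variables $Z$ and $Z_i$ are functions of $x$
and the earlier covariates. Thus every $\theta$ determines a mechanism
with delay $D$, and (a) holds.

Suppose that $|\bar R|\le\eta_{l-1}\log n$. Then
$|\alpha|\le C(\log n)^{-3}$ and $\beta\le C(\log n)^{-8}$. For
$|z|\le\log n$ this gives
\[
|\log\omega(z)|\le C\{|\alpha z|+\alpha^2+\beta(1+z^2)\}\le C(\log n)^{-2}.
\]
So, for large $n$, $\pi_j(x)=\omega(Z^*)/2$ whenever $|Z^*|\le\log n$.
The law of $Z^*$ restricted to $\{\delta_j=1\}$ is therefore within
$\exp\{-c(\log n)^2\}$ of $\frac12N(\alpha,1+\beta)$ in total
variation. The pair $(R^\circ,\xi_j)$ is conditionally independent of
$(Z^*,\delta_j)$. Hence the law of $Y_j$ restricted to
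$\{\delta_j=1\}$ is equally close to $\frac12N(0,1+v)$.

Let $\nu_j$ and $\nu_j'$ be the conditional laws of
$O_j=(X_j,\delta_j,\delta_jY_j)$ given $\GG_j$ and $\GG_j'$. Let
$\HH^2(\nu,\nu')=1-\int(d\nu\,d\nu')^{1/2}$ be the squared Hellinger
distance, which is at most the total variation distance. With
\eqref{mean} and the bound on $P(\Omega_j^c)$, we have shown that
\begin{equation}\label{H1}
\sum_{j=1}^nE\HH^2(\nu_j',P_v)\le C/n .
\end{equation}

\medskip
{\em Step 5: the delay.} We next compare $\nu_j$ with $\nu_j'$. They
coincide if $D=1$. On $\Omega_j$, and for $X_j=x$, the conditional laws
of $(Z,R+\xi_j)$ given $\GG_j$ and given $\GG_j'$ are bivariate normal.
Their covariance matrices differ from the identity by $o(1)$,
uniformly. The difference of these matrices is semidefinite, and its
trace has absolute value
\[
d_j(x)=\|\Pi_jR\|^2-\|\Pi_j'R\|^2+\|\Pi_jZ\|^2-\|\Pi_j'Z\|^2=o(1).
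\]
By the law of total variance, the squared distance between the two mean
vectors has conditional expectation $d_j(x)$ given $\GG_j'$. The
squared Hellinger distance between two such normal laws is at most $C$
times the sum of the squared distances between their means and between
their covariances. Under both laws, $(\delta_j,\delta_jY_j)$ is
obtained from $(Z,R+\xi_j)$ by the same Markov kernel. Therefore
\[
\sum_{j=1}^nE\HH^2(\nu_j,\nu_j')
\le\frac Cn+C\int E\sum_{j=1}^nd_j(x)\1_{\Omega_j}\,dx .
\]

For a fixed functional $S$, the sequence $\|\Pi_jS\|^2$ is
nondecreasing, and $\|\Pi_j'S\|\ge\|\Pi_{j-D+1}S\|$. Telescoping gives
\[
\sum_{j\le k}\big(\|\Pi_jS\|^2-\|\Pi_j'S\|^2\big)\le D\|\Pi_kS\|^2 .
\]
Apply this to $S=r(x)$, with $k$ the last index for which $\Omega_k$
holds. For each $l$, apply it also to $S=r_l(x)/\eta_l$, with $k$ the
last index, if any, for which $\Omega_k$ holds and $l_k(x)=l$. By
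\eqref{proj}, $\sum_jd_j(x)\1_{\Omega_j}\le CD\eta_L^2$. Now
\eqref{balance}, \eqref{H1} and the triangle inequality give
\[
S_n=\sum_{j=1}^nE\HH^2(\nu_j,P_v)\to0 .
\]

\medskip
{\em Step 6: the whole sample.} We finish with a standard stopping
argument. The laws $\nu_j$ and $P_v$ are equivalent. Put
\[
\Gamma_k=\prod_{j\le k}\Big\{\frac{dP_v}{d\nu_j}(O_j)\Big\}^{1/2}.
\]
Then $\Gamma_k^2$ is a martingale with mean one. Under the probability
measure $\Gamma_n^2\,dP$, the data have law $P_v^n$. Let $k^*$ be the
first $k$ with $\Gamma_k>2$, or $n$ if there is none. Since
$E[\Gamma_j|\GG_j]=\Gamma_{j-1}\{1-\HH^2(\nu_j,P_v)\}$, we have
$E\Gamma_{k^*}\ge1-2S_n$. As $E\Gamma_{k^*}^2=1$, this gives
$E(\Gamma_{k^*}-1)^2\le4S_n$. Using $y\le2(y-1)^2$ for $y\ge2$, we find
\[
E\Gamma_n\ge E\big[\Gamma_{k^*}\1[\Gamma_{k^*}\le2]\big]\ge1-10S_n\to1 .
\]
Thus the Hellinger distance between $P$ and $\Gamma_n^2\,dP$ tends to
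zero, which proves (b).
\end{proof}

\begin{theorem}[{\sc lower bound under feedback}]\label{lower}
Let $0<a<1/2$ and $0\le\tau<\min\{1,4a\}$, and let $\Lambda$ exceed a
suitable absolute constant. For every $\epsilon>0$,
\[
\liminf_{n\to\infty}\ \inf_{\tilde F}\
\sup_{P\in\PP_n(s,\lceil n^\tau\rceil)}
P\Big(\sup_{t\in\R}|\tilde F(t)-F(t)|>n^{-\rho_\tau-\epsilon}\Big)
\ge\frac12 .
\]
The infimum is over all possibly randomized estimators based on
$(X_j,\delta_j,\delta_jY_j)_{j\le n}$. The bound remains true on the
subclass with uniform covariates, constant $\sigma$ and
$|\pi_j-1/2|\le1/\log n$.
\end{theorem}

\begin{proof}
Apply Proposition \ref{hide} with $\epsilon/2$, and add an independent
random sign $\varsigma_j=\pm1$ to every observed response. This does
not increase the total variation distance. Let
\[
F_v(t)=\frac12\,\Phi\Big(\frac{t\sqrt{2+v}+1}{\sqrt{1+v}}\Big)
+\frac12\,\Phi\Big(\frac{t\sqrt{2+v}-1}{\sqrt{1+v}}\Big),
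\]
where $\Phi$ is the standard normal distribution function. For
$0\le v\le1$ these functions satisfy Assumption \ref{AF} with an
absolute constant. The law $P_v^n$ turns into the model with $r=0$,
$\sigma^2=2+v$, $\pi_j=1/2$ and $F=F_v$.

Under the prior, the new responses are $r(X_j)+\sqrt2\,e_j$, where
$e_j=(\xi_j+\varsigma_j)/\sqrt2$ has law $F_0$. We may realize $\xi_j$
as a function of $e_j$ and of a uniform variable independent of $e_j$.
Draw these uniform variables in advance, as part of the prior. Given
them and $\theta$, each old response is a function of the new response
and its covariate, so the mechanism still has the required form. The
data therefore follow a mixture of models with $F=F_0$. By Proposition
\ref{hide}(a), these models belong to $\PP_n(s,\lceil n^\tau\rceil)$
with prior probability tending to one.

The derivative of $F_v(\sqrt2)$ at $v=0$ is $-\Phi'(3)/2\ne0$. Hence
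\[
|F_v(\sqrt2)-F_0(\sqrt2)|\ge cv>2n^{-\rho_\tau-\epsilon}
\]
for large $n$, and no function is within $n^{-\rho_\tau-\epsilon}$ of
both $F_0$ and $F_v$. By Proposition \ref{hide}(b), the error
probabilities of any estimator under the two hypotheses add up to at
least $1-o(1)$.
\end{proof}

\begin{corollary}[{\sc the smoothness threshold}]\label{threshold}
Let $\Lambda$ be as in Theorem \ref{lower}, let $0\le\tau<1$, and put
\[
s^*=\frac m{\max\{\sqrt8,\ 4\tau\}} .
\]
The following statements hold for the class
$\PP_n(s,\lceil n^\tau\rceil)$, with errors measured in the supremum
norm.
\begin{enumerate}
\item[(i)] If $s>s^*$, there is an efficient estimator of $F$.
\item[(ii)] If $s<s^*$, there is $c>0$ such that no estimator has error
$O_p(n^{-1/2+c})$.
\item[(iii)] If $s\le m/\sqrt8$ and $\tau\le2s/m$, the error
$\Ot(n^{-\rho})$ is attainable, and $O_p(n^{-\rho-\epsilon})$ is not
attainable for any $\epsilon>0$.
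\end{enumerate}
\end{corollary}

\begin{proof}
Part (i) follows from Theorem \ref{upper}(i) and (ii). Part (iii)
follows from Theorems \ref{upper}(i) and \ref{lower}, since
$\sup_t|\LL(t)|=O_p(n^{-1/2})$ by \eqref{maximal} below.

For (ii), note that $\rho_\tau<1/2$ is equivalent to
$4a\max\{2a,\tau\}<1$, that is, to $s<s^*$. Since $s^*>m/4$, we can
choose $s'$ with $\max\{s,m/4\}<s'<s^*$. Theorem \ref{lower} applies at
smoothness $s'$ and gives an exponent smaller than $1/2$. The prior in
its proof has $\|r\|_s\le C\|r\|_{s'}\to0$ in probability, so the same
bound holds at smoothness $s$.
\end{proof}

\begin{remark}
Let $m/4<s<m/\sqrt8$. By Theorem \ref{upper}(ii) with $\tau=1$, the
expansion \eqref{eff} is attainable in the i.i.d.\ MAR model. By
Corollary \ref{threshold}, no estimator carries it over uniformly to
$\PP_n(s,1)$, although it is restored when the probabilities are
recorded. A maximum likelihood estimator of $F$ ignores the mechanism,
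and so does a Bayes estimator whose prior for $(r,\sigma,F)$ does not
depend on it. In the worst case such estimators lose a power of $n$.
This resembles the example of Robins and Ritov (1997), in which the
target is a mean over the covariate distribution. Here the target
depends only on the conditional law of the response.
\end{remark}

\begin{remark}
The lower bounds are minimax statements. The least favorable mechanism
changes with $n$ and is matched to $r$, and we make no claim about a
single fixed model. We have not settled efficiency at $s=s^*$, the
factor $n^{o(1)}$ in the rate, or the exact rate below the threshold
when $\tau>2s/m$.
\end{remark}

\section{Appendix}
\label{Appendix}

This section contains the proofs of the auxiliary results of Section
\ref{Intro}. Let $\FF_j$ be generated by $(X_i,e_i,V_i,V_i')$,
$i\le j$. Then $e_j$ is independent of
$(\FF_{j-1},X_j,\delta_j,\delta_j')$. Given $\FF_{j-1}$, the law of
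$X_j$ restricted to $\{\delta_j=1\}$ has density
$\pi_jg\in[\Lambda^{-2},\Lambda]$. The same bounds hold with
$\delta_j'$, for which the density is $g/\Lambda$. Since
$\delta_j\ge\1[V_j\le1/\Lambda]$ and $n-|I|\le4n/\log n$, we have
$N\ge N_I\ge n/(2\Lambda)$ with probability tending to one.

We use the inequality of Freedman (1975): a sum of martingale
differences that are bounded by $y$, and have total conditional
variance at most $z$, exceeds $x$ in absolute value with probability at
most $2\exp\{-x^2/(2z+2xy)\}$. We also use the following consequence of
Taylor's theorem. On a cube $\CC$ of volume $1/J$, a function with
H\"older norm at most $C$ is within $CJ^{-a}$ of a polynomial
$\psi_\CC^T\vartheta$ with $|\vartheta|\le C$.

\begin{proof}[Proof of Lemma \ref{pilot}]
Partition $[0,1]^m$ into $K_0\asymp n^{1/(1+2a)}$ congruent cubes and
put $k=n/K_0$, so that $K_0^{-a}\asymp k^{-1/2}\asymp n^{-a/(1+2a)}$.
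For $i=1,2$ let $Y_{j,i}=Y_j^i\,\1[|Y_j^i|\le k^{1/2}]$. Since
$E[Y_j^4|X_j]\le C$, the conditional mean of $Y_{j,i}$ given $X_j$ is
within $Ck^{-1/2}$ of $r(X_j)$ for $i=1$, and of
$r^2(X_j)+\sigma^2(X_j)$ for $i=2$. On each cube $\CC$ it is thus
within $Ck^{-1/2}$ of a polynomial of degree at most $d$. Fit such a
polynomial by least squares to the complete cases $j\le n_0$ in $\CC$.

The compensator of the matrix
$\sum_{j\le n_0}\delta_j\psi_\CC(X_j)\psi_\CC(X_j)^T$ has eigenvalues
between $ck/\log n$ and $Ck/\log n$. Apply Freedman's inequality and a
union bound over the cubes. With probability tending to one, each of
these matrices is within $Ck^{1/2}\log n$ of its compensator, and
\[
\Big|\sum_{j\le n_0}\delta_j\psi_\CC(X_j)
\big\{Y_{j,i}-E[Y_{j,i}|X_j]\big\}\Big|\le Ck^{1/2}\log n
\]
for all $\CC$ and $i$. The two fits $\tilde r$ and $\tilde r_2$ are
then uniformly within $Ck^{-1/2}(\log n)^2=o(\Delta)$ of $r$ and
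$r^2+\sigma^2$. As $\sigma\ge1/\Lambda$, the estimator
$\tilde\sigma=\max\{\tilde r_2-\tilde r^2,0\}^{1/2}$ has the same
accuracy.

The two classes of functions in Assumption \ref{AR} contain finite
$1/n$-nets for the supremum norm. Let $\rhat$ and $\shat$ be elements
of these nets nearest to $\tilde r$ and $\tilde\sigma$. This at most
doubles the errors and adds $1/n$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{smoother}]
Fix a block and a fine cell $\CC$. Let $A_\CC$ be the final matrix in
\eqref{kacz}, and let $\sum_\CC$ denote summation over the complete
cases of the block in $\CC$. Write $|A|$ for the Frobenius norm. An
update multiplies $A$ on the right by an orthogonal projection, and
decreases $|A|^2$ by
$|A\psi_\CC(X_j)|^2/|\psi_\CC(X_j)|^2\ge|\gamma_j|^2$. Hence
\begin{equation}\label{weights}
\sum\nolimits_\CC|\gamma_j|^2\le p,\qquad
\sum\nolimits_\CC\gamma_j\psi_\CC(X_j)^T=\mathrm{Id}-A_\CC .
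\end{equation}
The matrix $\int\psi\psi^T$ is positive definite. Given $\FF_{j-1}$,
the expected decrease of $|A|^2$ at unit $j$ is therefore at least
\[
\frac1{p\Lambda^2}\int_\CC|A\psi_\CC(x)|^2\,dx\ge\frac cJ|A|^2 .
\]
As in the analysis of the randomized Kaczmarz method by Strohmer and
Vershynin (2009), this gives
$E|A_\CC|^2\le p(1-c/J)^w\le p\exp\{-c(\log n)^2\}$.

Put $W_j=\Pi(\psi_\CC^T\gamma_j)$ for complete cases in $\CC$. Put
$\beta_b=\Pi\tilde\beta_b$, where
$\tilde\beta_b=\psi_\CC^T\sum_\CC\gamma_j\mu(X_j)-\mu$ on $\CC$. The
decomposition and the measurability statements follow.

On $\CC$ write $\mu=\psi_\CC^T\vartheta+R$ with $|\vartheta|\le C$ and
$|R|\le CJ^{-a}$. By \eqref{weights},
\[
|\tilde\beta_b|
=\Big|-\psi_\CC^TA_\CC\vartheta
+\psi_\CC^T\sum\nolimits_\CC\gamma_jR(X_j)-R\Big|
\le C|A_\CC|+CJ^{-a}\big(1+n_\CC^{1/2}\big),
\]
where $n_\CC$ is the number of covariates of the block in $\CC$. Since
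$En_\CC\le C(\log n)^2$, we obtain
$E\|\beta_b\|^2\le E\|\tilde\beta_b\|^2\lesssim w^{-2a}$.

By the Cauchy--Schwarz inequality,
$\langle W_j,q\rangle^2\le(p/J)|\gamma_j|^2\int_\CC(\Pi q)^2$. Summing
over $j$ and over the cells proves \eqref{bessel}. The $\xi_j$ are
conditionally centered and have bounded conditional variance. So, if
$q$ is determined by the units before $I_b$, then
$\langle M_b,q\rangle$ is conditionally centered given those units, and
\begin{equation}\label{Mq}
E\langle M_b,q\rangle^2\lesssim E\|q\|^2/w .
\end{equation}
Summing \eqref{Mq} over an orthonormal basis of the $pK$-dimensional
range of $\Pi$ gives $E\|M_b\|^2\lesssim K/w$.

Finally, $\Pi$ acts separately on each coarse cell, reproduces
polynomials of degree at most $d$, and has operator norm at most $C$
for the supremum norm. Hence $\sup|\zeta|\le CK^{-a}$, and also
$\sup|\Pi\mu|\le C\Delta$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{propQ}]
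We treat one entry of $\hat Q-Q$ and suppress the coordinate indices.
Let $P_b$ and $\nu_b$ be the measures that put masses $\delta_j/w$ and
$\delta_j\xi_j/w$ at $X_j$, $j\in I_b$. Up to the factor
$Bw/N_I=O_p(1)$, the entry is the average over $b=1,\ldots,B$ of
\begin{equation}\label{blockerr}
\int\hat\mu_{b+1}\,d\nu_b+\int\hat\mu_{b+2}\,d\nu_b
-\int(\hat\mu_{b+2}-\mu)(\hat\mu_{b+1}-\mu)\,dP_b .
\end{equation}

For a signed measure $\nu$, let $\Pi\nu$ be the element of the range of
$\Pi$ with $\langle\Pi\nu,q\rangle=\int q\,d\nu$ for all $q$ in that
range. Expansion in an orthonormal basis and orthogonality of
martingale differences give $E\|\Pi\nu_b\|^2\le CK/w$.

Let $\mathcal E_b$ be the event that each coarse cell contains at most
$2\Lambda w/K$ covariates of $I_b$. Since $w/K\ge c(\log n)^2$,
Bernstein's inequality shows that all these events hold with
probability tending to one. We may therefore multiply any term of
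\eqref{blockerr} by $\1_{\mathcal E_b}$, and we absorb this factor into
$P_b$. Equivalence of norms on polynomials then gives
\begin{equation}\label{Pb}
\int q^2\,dP_b\le C\|q\|^2,\qquad
\|\Pi(q'P_b)\|^2\le C\int q'^2\,dP_b ,
\end{equation}
for $q$ in the range of $\Pi$ and arbitrary $q'$. The second bound
follows from the first by duality. By Lemma \ref{smoother},
\eqref{blockerr} splits into terms of three kinds.

The first is $\int(\zeta+\beta_{b+2})(\zeta+\beta_{b+1})\,dP_b$. Its
expected absolute value is $\lesssim K^{-2a}$, by \eqref{Pb} and
because $K\le w$.

The terms of the second kind are
\begin{gather*}
\int\Pi\mu\,d\nu_b,\qquad
\langle M_{b+1},\Pi\nu_b\rangle,\qquad
\langle M_{b+2},\Pi\nu_b\rangle,\\
\langle M_{b+1},\Pi(\zeta P_b)\rangle,\qquad
\big\langle M_{b+2},\Pi\{(\zeta+\beta_{b+1}+M_{b+1})P_b\}\big\rangle .
\end{gather*}
Each of them is a martingale difference sequence in $b$. By
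\eqref{Mq}, \eqref{Pb} and $\sup|\Pi\mu|\le C\Delta$, their second
moments are $\lesssim(\Delta^2+K^{-2a}+K/w)/w$. As $Bw\ge n/2$, their
averages give the middle term of \eqref{Qrate}.

The remaining terms are
\begin{equation}\label{feedback}
\1_{\mathcal E_b}\int\beta_{b+1}\,d\nu_b,\qquad
\1_{\mathcal E_b}\int\beta_{b+2}\,d\nu_b,\qquad
\langle M_{b+1},\Pi(\beta_{b+2}P_b)\rangle .
\end{equation}
By the Cauchy--Schwarz inequality, each has expected absolute value
$\lesssim w^{-a}(K/w)^{1/2}$. This proves \eqref{Qrate}.

Now suppose that $D\ge3w$ or that the sample is thinned. We claim that,
for every block $I_k$ and every $j\in I_k$, the error $e_j$ is
independent of
\begin{equation}\label{enlarged}
\big(\FF_{j-1},\ V_j,\ V_j',\ X_1,\ldots,X_n,\ \beta_{k+1},\ \beta_{k+2}\big),
\end{equation}
where undefined $\beta$'s are omitted. If $D\ge3w$, all indicators up
to the end of $I_{k+2}$ are functions of the covariates, the $V_i$ and
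$e_1,\ldots,e_{j-1}$. Under thinning, $(X_i,\delta_i')$ is independent
of $\FF_{i-1}$ for every $i$, so $(X_i,\delta_i')_{i>j}$ is independent
of $\FF_j$. In both cases the claim follows.

Each term in \eqref{feedback} is thus a sum of martingale differences
for the filtration \eqref{enlarged}, with $k=b$ for the first two and
$k=b+1$ for the third. It is conditionally centered given the units
before $I_b$. By \eqref{bessel} and \eqref{Pb}, its second moment is
$\lesssim w^{-2a}/w$. Terms whose indices $b$ differ by at least three
are therefore uncorrelated, and the averages are
$\Ot(n^{-1/2}w^{-a})$. This is absorbed by the middle term of
\eqref{Qrate}.
\end{proof}

\begin{proof}[Proof of Proposition \ref{propF}]
Put $\Psi(t,v)=F(T(t,v))$ for $|v|\le1/4$, so that
$P(\hve_j\le t\,|\,X_j)=\Psi(t,\mu(X_j))$. The derivatives of $T$ in
$v$ are $O(1+|t|)$, and $1+|T(t,v)|\asymp1+|t|$. By Assumption
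\ref{AF}, the derivatives of $\Psi$ in $v$ up to order three are
bounded, uniformly in $t$. The gradient at $v=0$ is $-f(t)(1,t)^T$. Let
$H(t)$ be half the Hessian at $v=0$. Its entries are linear
combinations of $f$, $tf$, $f'$, $tf'$ and $t^2f'$. If $q$ is one of
these functions or $F$, then $(1+|t|)|q'(t)|\le C$. Hence, for
$0<\epsilon\le1/2$,
\begin{equation}\label{lip}
|q(y)-q(t)|\le C\epsilon\qquad\text{whenever }|y-t|\le\epsilon(1+|t|).
\end{equation}

\medskip
{\em The linear term.} Let $I'$ be a nonrandom interval of indices. By
optional skipping, the errors of the complete cases in $I'$ form an
initial segment of an i.i.d.\ sequence $e_1',e_2',\ldots$ with law $F$.
Doob's maximal inequality and the Dvoretzky--Kiefer--Wolfowitz
inequality give
\begin{equation}\label{maximal}
\sup_t\Big|\sum_{j\in I'}\delta_j\phi_t(e_j)\Big|
\le\max_{k\le|I'|}\sup_t\Big|\sum_{i\le k}\phi_t(e_i')\Big|
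=O_p(|I'|^{1/2}).
\end{equation}
The complement of $I$ consists of two intervals of total length $o(n)$.
It follows that $N_I^{-1}\sum_{j\in I}\delta_j\phi_t(e_j)=\LL(t)+\opn$
and $\LL(t)=O_p(n^{-1/2})$, uniformly in $t$.

Let $\bar\mu=N_I^{-1}\sum_{j\in I}\delta_j\mu(X_j)$ and
$\Sigma=Q-\bar\mu\bar\mu^T$, so that $|\Sigma|\le C\Delta^2$. The
vector $\xi_j-u(e_j)$ is conditionally centered and bounded by
$C\Delta|u(e_j)|$. Therefore
\begin{equation}\label{Ubar}
\bar U-\bar\mu=\frac1{N_I}\sum_{j\in I}\delta_ju(e_j)+\opn=O_p(n^{-1/2}).
\end{equation}
In particular, $|\bar U|\le2\Delta$ with probability tending to one,
and
\begin{equation}\label{Sigma}
|\hat\Sigma-\Sigma|\le|\hat Q-Q|+\opn .
\end{equation}

\medskip
{\em The empirical process.} For $y$ and $t$ with
$|F(y)-F(t)|\le C\Delta$, consider
\[
S(y,t)=\sum_{j\in I}\delta_j\big\{\1[\hve_j\le y]-\Psi(y,\mu(X_j))
-\1[e_j\le t]+F(t)\big\}.
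\]
The summands are bounded martingale differences. Their conditional
variances are at most $\sup_x|\Psi(y,\mu(x))-F(t)|\le C\Delta$. By
Freedman's inequality, $|S(y,t)|\le(n\Delta)^{1/2}\log n$ except with
probability $2\exp\{-c(\log n)^2\}$.

Take a union bound over such pairs from the grid
$\{k/n:k\in\mathbb Z,\ |k|\le n^2\}\cup\{\pm\infty\}$. Between adjacent
grid points, $F$ and $\Psi(\cdot,v)$ increase by at most $C/n$; for the
two unbounded intervals use Chebyshev's inequality. By monotonicity,
rounding $y$ up and $t$ down bounds $S(y,t)$ from above, up to an
additive constant. The opposite rounding bounds it from below. Thus
$\sup|S(y,t)|=o_p(n^{1/2})$ over all the pairs considered.

\medskip
{\em Expansion of $\hedf$.} For given $t$, let $y$ solve
$T(y,\bar U)=t$. Then $|y-t|\le C\Delta(1+|t|)$ and
$\Psi(y,\bar U)=F(t)$. By \eqref{lip} and the preceding step, uniformly
in $t$,
\[
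\hedf(t)=\frac1{N_I}\sum_{j\in I}\delta_j\Psi(y,\mu(X_j))
+\frac1{N_I}\sum_{j\in I}\delta_j\big\{\1[e_j\le t]-F(t)\big\}+\opn .
\]
A Taylor expansion about $\bar\mu$, together with \eqref{lip}, shows
that the first average equals
$\Psi(y,\bar\mu)+\tr\{H(t)\Sigma\}+O(\Delta^3)$. An expansion about
$\bar U$ gives
\[
\Psi(y,\bar\mu)=F(t)+f(t)(1,t)(\bar U-\bar\mu)+O_p(\Delta n^{-1/2}).
\]
With \eqref{Ubar} we obtain, uniformly in $t$,
\begin{equation}\label{edfexp}
\hedf(t)=F(t)+\LL(t)+\tr\{H(t)\Sigma\}+O_p(\Delta^3)+\opn .
\end{equation}

\medskip
{\em The correction.} By \eqref{edfexp},
$\hedf=F+\tr\{H\Sigma\}+O_p(\lambda^3)$ uniformly. Apply the difference
quotient in \eqref{Fhat}, with any unit vector $v$, to each of these
three parts. For $F$ it equals $v^TH(t)v+O(\lambda)$, by Taylor's
theorem. For $\tr\{H\Sigma\}$ it is $O(\Delta^2/\lambda)=O(\lambda)$,
by \eqref{lip}. For the remainder it is $O_p(\lambda)$. These bounds
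are uniform in $t$ and $v$. Hence the sum in \eqref{Fhat} equals
$\tr\{H(t)\hat\Sigma\}+O_p(\lambda|\hat\Sigma|)$. Subtract this from
\eqref{edfexp}, and use \eqref{Sigma}, $|\Sigma|\le C\Delta^2$ and
$\Delta\le\lambda$. This gives the assertion.
\end{proof}

\section*{References}
\begingroup
\small
\setlength{\parindent}{0pt}
\setlength{\parskip}{3pt}

Akritas, M.G. and Van Keilegom, I. (2001). Non-parametric estimation of
the residual distribution. {\em Scand. J. Statist.} 28, 549--567.

Arellano, M. and Bover, O. (1995). Another look at the instrumental
variable estimation of error-components models. {\em J. Econometrics}
68, 29--51.

Aronow, P.M. and Lopatto, P. (2026). Nearly-minimax variance estimation
under rough random design. arXiv:2607.13170.

Chown, J. (2016). Efficient estimation of the error distribution
function in heteroskedastic nonparametric regression with missing data.
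arXiv:1610.08768.

Chown, J. and M\"uller, U.U. (2013). Efficiently estimating the error
distribution in nonparametric regression with responses missing at
random. {\em J. Nonparametr. Stat.} 25, 665--677.

Deshpande, Y., Mackey, L., Syrgkanis, V. and Taddy, M. (2018). Accurate
inference for adaptive linear models. {\em Proc. 35th International
Conference on Machine Learning}.

Freedman, D.A. (1975). On tail probabilities for martingales. {\em Ann.
Probab.} 3, 100--118.

Groves, R.M. and Heeringa, S.G. (2006). Responsive design for household
surveys: tools for actively controlling survey errors and costs. {\em
J. Roy. Statist. Soc. A} 169, 439--457.

Khamaru, K., Deshpande, Y., Lattimore, T., Mackey, L. and Wainwright,
M.J. (2025). Near-optimal inference in adaptive linear regression.
arXiv:2107.02266.

Koul, H.L., M\"uller, U.U. and Schick, A. (2012). The transfer
principle: a tool for complete case analysis. {\em Ann. Statist.} 40,
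3031--3049.

Lin, L., Ying, M., Ghosh, S., Khamaru, K. and Zhang, C.-H. (2023).
Statistical limits of adaptive linear models: low-dimensional
estimation and inference. arXiv:2310.00532.

Mikusheva, A. and S{\o}lvsten, M. (2023). Linear regression with weak
exogeneity. arXiv:2308.08958.

M\"uller, U.U. and Schick, A. (2017). Efficiency transfer for
regression models with responses missing at random. {\em Bernoulli} 23,
2693--2719.

M\"uller, U.U., Schick, A. and Wefelmeyer, W. (2009). Estimating the
error distribution function in nonparametric regression with
multivariate covariates. {\em Statist. Probab. Lett.} 79, 957--964.

Neumeyer, N. and Van Keilegom, I. (2010). Estimating the error
distribution in nonparametric multiple regression with applications to
model testing. {\em J. Multivariate Anal.} 101, 1067--1078.

Newey, W.K. and Robins, J.M. (2018). Cross-fitting and fast remainder
rates for semiparametric estimation. arXiv:1801.09138.

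Robins, J., Li, L., Tchetgen, E. and van der Vaart, A. (2008). Higher
order influence functions and minimax estimation of nonlinear
functionals. {\em IMS Collections} 2, 335--421.

Robins, J.M. and Ritov, Y. (1997). Toward a curse of dimensionality
appropriate (CODA) asymptotic theory for semi-parametric models. {\em
Stat. Med.} 16, 285--319.

Rubin, D.B. (1976). Inference and missing data. {\em Biometrika} 63,
581--592.

Shen, Y., Gao, C., Witten, D. and Han, F. (2020). Optimal estimation of
variance in nonparametric regression with random design. {\em Ann.
Statist.} 48, 3589--3618.

Strohmer, T. and Vershynin, R. (2009). A randomized Kaczmarz algorithm
with exponential convergence. {\em J. Fourier Anal. Appl.} 15,
262--278.

\endgroup

\end{document}
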